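# The Cartesian $P_*(\kappa)$-LCP Over Symmetric Cones with Fixed Coupling Rank: A Method Polynomial in $\log\kappa$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Cartesian $P_*(\kappa)$ linear complementarity problem over symmetric cones (SCLCP) whose transformation is the sum of a block diagonal monotone map and a map of rank $k$. Given a strictly feasible point and a bound on $\kappa$, our deterministic algorithm finds an $\varepsilon$-solution in $O(k^2\sqrt{r_{\max}}\,L^2)$ Newton steps. Here $r_{\max}$ is the largest rank of a single cone, and $L$ is logarithmic in $\kappa$, $1/\varepsilon$ and the magnitude of the data. For fixed $k$, the remaining work is polynomial in $L$ and the input length. Neither the number of cones nor their dimensions are restricted. Without the Cartesian property, the problem is PPAD-hard already for two cones with coupling rank two.

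**Keywords** Cartesian $P_*(\kappa)$ property · Linear complementarity problem · Symmetric cone · Low-rank coupling · Interior-point method · Centerpoint

## 1 Introduction

Interior-point methods (IPMs) reach beyond monotone complementarity problems through the $P_*(\kappa)$ property of Kojima et al. [1], which Luo and Xiu [2] carried over to products of symmetric cones.

Let $\mathcal J=\mathcal J_1\times\dots\times\mathcal J_N$ be a product of Euclidean Jordan algebras with cone of squares $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_N$. The factors need not be simple. Their ranks are $r_\nu$, and we write $r=\sum_\nu r_\nu$ and $r_{\max}=\max_\nu r_\nu$. For a linear map $\mathcal A$ and $q\in\mathcal J$, the SCLCP is

$$x\in\mathcal K,\qquad s=\mathcal Ax+q\in\mathcal K,\qquad \langle x,s\rangle=0. \tag{1}$$

An *$\varepsilon$-solution* satisfies the first two conditions and $\langle x,s\rangle\le\varepsilon$. Put $Q_\nu(y)=\langle y^{(\nu)},(\mathcal Ay)^{(\nu)}\rangle$ and $t^+=\max\{t,0\}$. The map $\mathcal A$ has the *Cartesian $P_*(\kappa)$ property* if

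$$\sum_\nu Q_\nu(y)\ge-4\kappa\sum_\nu Q_\nu(y)^+\qquad\text{for all }y\in\mathcal J. \tag{2}$$

Zangiabadi, Sayadi Shahraki and Mansouri [3] obtained the bound $O((1+2\kappa)\sqrt r\log r\log(r/\varepsilon))$ for a large-update IPM. The bounds in [4, 5] are also linear in $\kappa$. For the orthant, Ma, Végh and Vladu [6] recently lowered the dependence to $\sqrt{1+\kappa}$, and E.-Nagy and Végh [7] replaced $\kappa$ by its best value under row scaling. All these quantities can be exponential in the input length.

These bounds ignore how the cones interact. If they do not interact at all, (2) makes every block monotone, and (1) splits into $N$ monotone problems. We ask what happens when the cones interact through only a few linear functionals, as when many agents with conic constraints respond to a few common prices. A *splitting of order $k$* is a representation

$$\mathcal A=D+VU,\qquad D=\operatorname{diag}(D_1,\dots,D_N),\qquad U:\mathcal J\to\mathbb R^k,\quad V:\mathbb R^k\to\mathcal J, \tag{3}$$

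in which every $D_\nu$ is monotone. We have not found this question in the literature on (1).

If all cones are half-lines and $D$ is positive, the case of fixed $k$ is elementary: one enumerates the cells of $N$ hyperplanes in $\mathbb R^k$. Large cones change the problem, because one block can simulate an arbitrary piecewise linear circuit. Indeed, without (2) the problem is then PPAD-hard (Proposition 1). Nor do low rank and (2) together bound $\kappa$, even after rescaling (Example 1).

We show that (2) and (3) nevertheless suffice. Given a strictly feasible point and $\kappa$, an $\varepsilon$-solution can be found with $O(k^2\sqrt{r_{\max}}L^2)$ Newton steps on monotone one-cone problems, where $L$ depends only logarithmically on $\kappa$. The other computations take polynomial time for every fixed $k$ (Theorem 1). The splitting need not be given: it is enough that the off-diagonal submatrices of $\mathcal A$ have bounded rank (Corollary 1).

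The problem reduces to an equation $F(\theta)=0$ in $\mathbb R^k$. We prove that (2) confines the increments of $F$ to explicit *convex* sets that avoid the origin. We then prove a centerpoint theorem for these sets and show how to compute the centerpoints.

The outer scheme, which shrinks a nonconvex search region by querying a balanced point, is due to Chen, Li and Yannakakis [8] and Haslebacher et al. [9]. They obtained query bounds for $\ell_p$-contractions and left the computation of the query points open. Later time-efficient methods [10, 11] also concern $\ell_p$ norms, whereas our map comes with no such norm. Centerpoints of polytopes in fixed dimension are computed by semialgebraic methods in [12]. Other tractable structures include Hessenberg $P$-matrices [13] and rank-one bilinear games [14].

## 2 Preliminaries

### 2.1 Symmetric Cones and the Input

We use the trace inner product and its norm $\|\cdot\|$ on $\mathcal J$, and write $|\cdot|$ for the Euclidean norm on $\mathbb R^k$. The cone $\mathcal K$ is self-dual, and $e$ denotes the identity element. Two consequences of the spectral theorem [15] are needed:

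- if $\|y\|\le t$, then $te+y\in\mathcal K$, and $te+y\in\operatorname{int}\mathcal K$ if $\|y\|<t$;
- if $x,s\in\mathcal K$, then $\langle x,s\rangle\ge\lambda_{\min}(s)\|x\|$.

Each $\mathcal J_\nu$ is given in a basis in which the Jordan product and the inner product have rational coefficients. All data are rational, of total encoding length $\ell$. They include a pair $x^0,s^0\in\operatorname{int}\mathcal K$ with $s^0=\mathcal Ax^0+q$. We are also given an integer $M\ge2$ that is at least each of

$$\kappa,\ \ \varepsilon^{-1},\ \ r,\ \ k,\ \ \|\mathcal A\|,\ \|D\|,\ \|U\|,\ \|V\|,\ \|q\|,\ \|x^0\|,\ \|s^0\|,\ \ \lambda_{\min}(x^0)^{-1},\ \lambda_{\min}(s^0)^{-1}. \tag{4}$$

We put $L=\log M$ and assume $k\ge1$. As usual for IPMs, Newton steps and the accompanying linear algebra are performed in exact real arithmetic. All other work is counted in bit operations.

### 2.2 Coupling Rank

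For $S\subseteq\{1,\dots,N\}$, let $\mathcal A_{S,S^c}$ be the submatrix with rows in the blocks of $S$ and columns in the other blocks. The *coupling rank* of $\mathcal A$ is

$$\rho=\max_S\operatorname{rank}\mathcal A_{S,S^c}.$$

Clearly (3) implies $\rho\le k$. There is a converse.

**Lemma 1** *If $\mathcal A$ satisfies (2), a splitting of order at most $4\rho^2+6\rho$ can be computed in time polynomial in $\ell$.*

*Proof* We maintain disjoint sets of blocks $S,T$, a set $I$ of rows in $S$, and a set $J$ of columns in $T$. These four sets have equal size, and $\mathcal A[I,J]$ is nonsingular. Initially all are empty. Put $E=\mathcal A[\cdot,J]\,\mathcal A[I,J]^{-1}\mathcal A[I,\cdot]$.

Suppose $\mathcal A-E$ has a nonzero entry whose row and column lie in two different blocks outside $S\cup T$. Add the row and its block to $I$ and $S$, and the column and its block to $J$ and $T$. By the Schur complement formula, $\mathcal A[I,J]$ stays nonsingular. Hence the process stops after at most $\rho$ steps.

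At that point, the principal submatrix on the blocks outside $S\cup T$ is block diagonal up to rank $\rho$. The two submatrices joining these blocks to $S\cup T$ have total rank at most $2\rho$. The principal submatrix on $S\cup T$ has at most $2\rho$ block rows, and the off-diagonal part of each has rank at most $\rho$. Thus $\mathcal A=D'+V'U'$, with $D'$ block diagonal and $U'$ having $k'\le2\rho^2+3\rho$ rows.

Diagonalize the forms $\langle y,D'_\nu y\rangle$ by rational congruence. They have at most $k'$ negative squares in total. Otherwise the product of their negative subspaces would contain some $y\ne0$ with $U'y=0$. Then $Q_\nu(y)\le0$ for all $\nu$, strictly for at least one, contrary to (2). Cancelling the negative squares is a block diagonal correction of rank at most $k'$, which we subtract from the low-rank term. □

### 2.3 Volumes of Semialgebraic Sets

Polynomials have rational coefficients and are densely encoded. We use the following theorem of Collins [16]; see also [17, Chs. 5 and 11].

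*For a fixed number of variables, one can compute in polynomial time a cylindrical algebraic decomposition (CAD) on whose cells given polynomials have constant signs, together with a quantifier-free description and an algebraic sample point of each cell. In particular, quantifiers can be eliminated in polynomial time.*

A *step function* takes finitely many nonnegative rational values on semialgebraic sets given by quantifier-free formulas. Our search regions become exponentially small, so we need their volumes with small relative error.

**Lemma 2** *Fix $j$ and $k$. Let $W\subseteq\mathbb R^j\times[-R_0,R_0]^k$ be given by a quantifier-free formula, where $R_0\ge1$, and let $\xi,\omega\in(0,1)$, all three numbers being rational. In time polynomial in the input length and $1/\xi$, one can compute a step function $f$ on $\mathbb R^j$ such that the fibers of $W$ satisfy*

$$f(a)\le\operatorname{vol}W_a\le(1+\xi)f(a)+\omega\qquad\text{for all }a\in\mathbb R^j.$$

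*Proof* We integrate one variable at a time. Let $g(a,t)$ be a step function vanishing for $|t|>R_0$, and let $\xi',\omega'>0$. We construct a step function $\bar g$ with

$$\bar g(a)\le\int g(a,t)\,dt\le(1+\xi')\bar g(a)+\omega'\max g. \tag{5}$$

Let $\mathcal P$ consist of $t\pm R_0$ and the polynomials describing $g$, and let $m$ be the sum of their degrees. Put $\Delta_i=2R_0(1+\xi')^{-i}$ for $i=0,1,\dots$, stopping at the first term that is at most $\omega'/m$. Compute a CAD, with $t$ as the last variable, for $\mathcal P$ and all shifted polynomials $P(a,t+\Delta_i)$, $P\in\mathcal P$.

Fix a cell of the induced decomposition of the $a$-space. Disregard the polynomials that vanish on the whole cylinder over this cell. The real roots of the other members of $\mathcal P$ form at most $m$ continuous sections $t_1(a)<t_2(a)<\cdots$, and $g$ has a constant value $g_l$ between $t_l$ and $t_{l+1}$.

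Each function $t_{l+1}-\Delta_i$ is a continuous root of a shifted polynomial. Since the cell is connected, this function is also a section of the CAD. Two sections either coincide or are strictly ordered throughout the cell. Hence the sign of $t_{l+1}-t_l-\Delta_i$ is constant there.

Round $t_{l+1}-t_l$ down to the nearest member of $\{0,\Delta_0,\Delta_1,\dots\}$, and call the result $\lambda_l$. It is constant on the cell and can be read off at the sample point. Whenever $g_l\neq0$, we have $t_{l+1}-t_l\le\Delta_0$, and so

$$\lambda_l\le t_{l+1}-t_l\le(1+\xi')\lambda_l+\omega'/m.$$

Therefore $\bar g=\sum_l g_l\lambda_l$ satisfies (5). The work is polynomial in the input length, $1/\xi'$ and $\log(R_0/\omega')$.

Apply this construction $k$ times, starting from the indicator of $W$. After $i$ steps the function is at most $(2R_0)^i$. By induction, the final function satisfies

$$f\le\operatorname{vol}W_a\le(1+\xi')^k\bigl(f+k(2R_0)^{k-1}\omega'\bigr).$$

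It remains to take $\xi'=\xi/(2k)$ and $\omega'=\omega/(2k(2R_0)^{k-1})$. □

## 3 Algorithm for Cartesian $P_*(\kappa)$-SCLCPs of Low Coupling Rank

In this section and in Sections 4.1–4.4 we assume (2), (3) and (4). We use the parameters

$$R=5M^4,\quad \tau=\frac1{8MR^2},\quad \delta=\frac{\tau}{4MR},\quad \Lambda=\frac{2M^2}{\delta},\quad \gamma=\frac{\delta}{6M^3},$$

$$\beta=\frac{\gamma\delta^2}{4M},\quad \eta=\frac{\gamma\beta}{12\Lambda},\quad R_0=2MR,\quad R_1=\frac{2\Lambda R_0}{\gamma}.$$

Each of them lies between $M^{-O(1)}$ and $M^{O(1)}$, with absolute constants in the exponents.

### 3.1 The Reduced Map

We apply Tikhonov regularization centered at $x^0$. Put $B=D+\delta I$. For $\theta\in\mathbb R^k$, let $x(\theta)$ solve

$$x\in\mathcal K,\qquad s=Bx+V\theta+q-\delta x^0\in\mathcal K,\qquad\langle x,s\rangle=0. \tag{6}$$

This system consists of $N$ independent strongly monotone problems, so it has a unique solution [18, Theorem 2.3.3]. Define

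$$F(\theta)=\theta-Ux(\theta).$$

Let $\alpha_\nu(y)=Q_\nu(y)+\delta\|y^{(\nu)}\|^2$. Since $Q_\nu^+\le\alpha_\nu^+$, inequality (2) gives

$$\sum_\nu\alpha_\nu(y)\ge\delta\|y\|^2-4\kappa\sum_\nu\alpha_\nu(y)^+. \tag{7}$$

### 3.2 Properties of the Reduced Map

Let $H=\frac12(B+B^*)$, with diagonal blocks $H_\nu\succeq\delta I$. Write $V_\nu u=(Vu)^{(\nu)}$, and let $U_\nu$ be the restriction of $U$ to $\mathcal J_\nu$. For $u\in\mathbb R^k$, define

$$Y(u)=\bigl\{y:\ \langle y^{(\nu)},H_\nu y^{(\nu)}+V_\nu u\rangle\le0\text{ for all }\nu\bigr\},\qquad C(u)=u-UY(u).$$

We also put $G=I+\frac12UH^{-1}V$ and

$$p_\nu(u,b)=\tfrac14\langle V_\nu u,H_\nu^{-1}V_\nu u\rangle\,\langle U_\nu^*b,H_\nu^{-1}U_\nu^*b\rangle .$$

Each $p_\nu$ is a nonnegative rational polynomial in $2k$ variables.

**Lemma 3** *The following statements hold.*

*(a) $F(\theta)-F(\theta')\in C(\theta-\theta')$ and $\|x(\theta)-x(\theta')\|\le M|\theta-\theta'|/\delta$.*

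*(b) $C(u)$ is compact and convex, contains $Gu$, and satisfies*

$$\min_{v\in C(u)}\langle b,v\rangle=\langle b,Gu\rangle-\sum_\nu\sqrt{p_\nu(u,b)}.$$

*Moreover, $C(0)=\{0\}$, and $C$ is $\Lambda$-Lipschitz in the Hausdorff distance.*

*(c) $|v|\ge\gamma|u|$ for every $v\in C(u)$.*

*Proof* (a) Two solutions of (6) satisfy $\langle x^{(\nu)}-x'^{(\nu)},s^{(\nu)}-s'^{(\nu)}\rangle\le0$ in every block. Hence $x(\theta)-x(\theta')\in Y(\theta-\theta')$. Summing the inequalities that define $Y(u)$ gives $\delta\|y\|^2\le\|y\|\|Vu\|$.

(b) Completing the square shows that $Y(u)$ is the product of the ellipsoids

$$\Bigl\{-\tfrac12H_\nu^{-1}V_\nu u+\tfrac12\|H_\nu^{-1/2}V_\nu u\|\,H_\nu^{-1/2}z:\ \|z\|\le1\Bigr\}.$$

This gives compactness, convexity, the center $Gu$ and the displayed minimum. If $z$ is kept fixed and $u$ is changed to $u'$, the point in the $\nu$th ellipsoid moves by at most $\|V_\nu(u-u')\|/\delta$. So $C$ has Lipschitz constant at most $1+M^2/\delta\le\Lambda$.

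(c) Let $v=u-Uy$ with $y\in Y(u)$. Then $(\mathcal A+\delta I)y=By+Vu-Vv$, so $\alpha_\nu(y)\le\|y^{(\nu)}\|\|V_\nu v\|$. By (7) and the Cauchy–Schwarz inequality,

$$\delta\|y\|^2\le(1+4\kappa)\sum_\nu\alpha_\nu(y)^+\le5M^2\|y\||v|.$$

Therefore $|u|\le|v|+M\|y\|\le(1+5M^3/\delta)|v|\le|v|/\gamma$. □

The next lemma converts an approximate zero of $F$ into an answer to (1).

**Lemma 4** *The map $F$ has a unique zero $\theta^*$, and $|\theta^*|\le MR$. If $\|\tilde x-x(\theta^*)\|\le\delta$, then*

$$x=(1-\tau)\tilde x+\tau x^0,\qquad s=\mathcal Ax+q \tag{8}$$

*is a strictly feasible $\varepsilon$-solution.*

*Proof* By Lemma 3, $F$ is continuous and $|F(\theta)-F(\theta')|\ge\gamma|\theta-\theta'|$. Its image is therefore closed, and it is open by invariance of domain. So $F$ is a bijection of $\mathbb R^k$.

Put $\hat x=x(\theta^*)$ and $\hat s=\mathcal A\hat x+q+\delta(\hat x-x^0)$. These vectors lie in $\mathcal K$ and are orthogonal. For $y=\hat x-x^0$ we have $(\mathcal A+\delta I)y=\hat s-s^0$, so

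$$\alpha_\nu(y)=\langle x^{0(\nu)},s^{0(\nu)}\rangle-\langle\hat x^{(\nu)},s^{0(\nu)}\rangle-\langle x^{0(\nu)},\hat s^{(\nu)}\rangle\le\langle x^{0(\nu)},s^{0(\nu)}\rangle.$$

Now (7) yields

$$\langle\hat x,s^0\rangle+\langle x^0,\hat s\rangle\le(1+4\kappa)\langle x^0,s^0\rangle\le5M^3.$$

Thus $\|\hat x\|,\|\hat s\|\le R$ and $|\theta^*|=|U\hat x|\le MR$.

The pair (8) can be written as

$$x=(1-\tau)\hat x+\tau x^0+e_x,\qquad s=(1-\tau)\hat s+\tau s^0+e_s,$$

where $\|e_x\|\le\delta$ and $\|e_s\|\le\delta(2M+R)\le\tau/(2M)$. Since $x^0-e/M$ and $s^0-e/M$ belong to $\mathcal K$, both $x$ and $s$ are interior points. Finally, $\|x-\hat x\|$ and $\|s-\hat s\|$ are at most $2R\tau$. Hence $\langle x,s\rangle\le8R^2\tau=1/M\le\varepsilon$. □

### 3.3 The Distance Function and Its Approximation

Define

$$d(u,v)=\operatorname{dist}(v,C(u))=\max_{|b|\le1}\Bigl\{\langle b,Gu-v\rangle-\sum_\nu\sqrt{p_\nu(u,b)}\Bigr\}.$$

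By Lemma 3, $d$ is convex and $1$-Lipschitz in $v$, is $\Lambda$-Lipschitz in $u$, and satisfies

$$d(u,0)\ge\gamma|u|,\qquad d(u,v)\ge|v|-\Lambda|u|,\qquad d(u,Gu)=0,\qquad d(c-\theta^*,F(c))=0. \tag{9}$$

Eliminating the $N$ square roots exactly could produce a degree exponential in $N$. We approximate them instead, using a dyadic version of Newman's construction [19].

**Lemma 5** *There is a function $\tilde d$ with $d\le\tilde d\le d+\eta$ on $\{|u|\le3R_1\}$ that has the following property. For fixed $k$, quantifier-free formulas for $\tilde d(u,v)\le3\eta$ and $\tilde d(u,v)\le5\eta$ on this set can be computed in time polynomial in $\ell+L$.*

*Proof* For an integer $m\ge1$, put

$$w(t)=\prod_{j=0}^m(t+2^{-j})^{2m},\qquad\varphi(t^2)=t\,\frac{w(t)-w(-t)}{w(t)+w(-t)}.$$

Then $\varphi$ is a rational function of degree $O(m^2)$ whose denominator is positive on $[0,\infty)$. For $t\in[0,1]$ we have $0\le w(-t)\le w(t)$, and so

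$$0\le t-\varphi(t^2)=\frac{2t\,w(-t)}{w(t)+w(-t)}\le t.$$

If $t>2^{-m}$, some $j\le m$ satisfies $2^{-j}\le t\le2^{1-j}$, which gives $w(-t)/w(t)\le9^{-m}$. In all cases the error is at most $2^{-m}$.

Put $P=\Lambda R_1$. For $|u|\le3R_1$ and $|b|\le1$, we have $\sqrt{p_\nu(u,b)}\le P$. Choose $m=\lceil\log_2(NP/\eta)\rceil=O(L)$. Define $\tilde d$ by replacing each $\sqrt{p_\nu}$ in the formula for $d$ with $P\varphi(p_\nu/P^2)$. Then $d\le\tilde d\le d+\eta$.

After clearing denominators, each of the two inequalities says that a polynomial of degree $O(NL^2)$ in $(u,v,b)$ is nonpositive for all $|b|\le1$. This polynomial has $3k$ variables and polynomial encoding length, so $b$ can be eliminated in polynomial time. □

### 3.4 The Algorithm

The algorithm maintains a region $\Omega$ containing a small ball around $\theta^*$. An outer iteration chooses a query point $c$, evaluates $F$ there by inner IPM iterations, and discards the points incompatible with the value found. To choose $c$, we consider

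$$W=\bigl\{(c,v,\theta):\ |c|\le R_1,\ \theta\in\Omega,\ \tilde d(c-\theta,v)\le5\eta\bigr\}.$$

Its fiber $W_{c,v}$ contains the points that would survive the answer $v$. We put

$$\xi=\frac1{4(k+1)},\qquad\omega_0=\Bigl(\frac{\eta}{k\Lambda}\Bigr)^k.$$

All roundings in Fig. 1 use a fixed dyadic grid of mesh $M^{-O(1)}$.

> **Input:** the data of Section 2.1 and the splitting (3).
>
> Set $\Omega:=\{\theta:|\theta|\le R_0\}$ and repeat the following steps.
>
> 1. Apply Lemma 2 to $W$, with $\xi$ and $\omega=\xi\omega_0$, to obtain $f(c,v)$.
> 2. Find $c$ minimizing $\max_{|v|\ge\beta}f(c,v)$ over $|c|\le R_1$. Round it to $\bar c$, with $|\bar c-c|\le\eta/\Lambda$.
> 3. Run an IPM on each block of (6) to obtain $\tilde x$ with $\|\tilde x-x(\bar c)\|\le\eta/(2M)$. Round $\bar c-U\tilde x$ to $\bar v$, with error at most $\eta/2$.
> 4. If $|\bar v|<\beta$, return the pair (8).
> 5. Set $\Omega:=\{\theta\in\Omega:\ \tilde d(\bar c-\theta,\bar v)\le3\eta\}$.

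**Fig. 1** Algorithm

Every difference $c-\theta$ or $\bar c-\theta$ that occurs here has norm at most $3R_1$, so Lemma 5 applies.

## 4 Analysis and Complexity of the Algorithm

We first show that a good query point exists and that the algorithm finds one. We then bound the inner and outer iterations, and finally examine the hypotheses.

### 4.1 Existence of a Good Query Point

The following centerpoint theorem is modeled on the one for $\ell_p$-halfspaces in [9], which also rests on Brouwer's theorem. Here the convexity of $C(u)$ takes the place of the norm.

**Lemma 6** *Let $\Omega\subseteq\{|\theta|\le R_0\}$ be measurable with positive volume. There is a point $c$ with $|c|\le R_1$ such that, for every $v$ with $|v|\ge\beta$,*

$$\operatorname{vol}\{\theta\in\Omega:\ d(c-\theta,v)<6\eta\}\le\frac k{k+1}\operatorname{vol}\Omega. \tag{10}$$

*Proof* Call $v$ *bad for $c$* if $|v|\ge\beta$ and (10) fails. Suppose that every $c$ in the ball $|c|\le R_1$ has a bad vector. By Fatou's lemma, a vector that is bad for $c$ is bad for all nearby points. Compactness and a partition of unity then give a continuous map $g$ on the ball such that $g(c)$ is a convex combination of vectors bad for $c$.

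Fix $c$. By Carathéodory's theorem, at most $k+1$ bad vectors $v_i$ are needed to represent $g(c)$. Each of the corresponding sets in (10) misses less than the fraction $1/(k+1)$ of $\Omega$, so these sets have a common point $\theta_c$. Convexity of $d$ in its second argument gives

$$d(c-\theta_c,g(c))<6\eta. \tag{11}$$

By (9),

$$\Lambda|c-\theta_c|>|v_1|-6\eta\ge\beta-6\eta\ge6\eta\Lambda/\gamma.$$

Using (9) again, we obtain $d(c-\theta_c,0)>6\eta$. Comparison with (11) shows that $g(c)\ne0$.

The matrix $G$ is nonsingular by Lemma 3(b) and (c). Brouwer's theorem therefore applies to

$$c\longmapsto-R_1\frac{G^{-1}g(c)}{|G^{-1}g(c)|}.$$

At a fixed point we have $|c|=R_1$, and $0$ lies on the segment joining $g(c)$ and $Gc$. By convexity, (9) and (11),

$$2\Lambda R_0=\gamma R_1\le d(c,0)\le d(c,g(c))<6\eta+\Lambda R_0.$$

This is impossible, because $6\eta<\Lambda R_0$. □

### 4.2 Decrease of the Volume During an Outer Iteration

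**Lemma 7** *The region $\Omega$ always contains the ball of radius $\eta/\Lambda$ around $\theta^*$. Each execution of Step 5 multiplies its volume by at most $1-\frac1{2(k+1)}$.*

*Proof* The initial region contains this ball by Lemma 4. Step 3 ensures that $|\bar v-F(\bar c)|\le\eta$. For $|\theta-\theta^*|\le\eta/\Lambda$, the last relation in (9) gives $d(\bar c-\theta,\bar v)\le2\eta$. Hence $\tilde d(\bar c-\theta,\bar v)\le3\eta$, and the ball survives Step 5. In particular, $\operatorname{vol}\Omega\ge\omega_0$ throughout.

Since $d\le\tilde d$, the fiber $W_{c,v}$ is contained in the set in (10). We also have $f(c,v)\le\operatorname{vol}W_{c,v}$. By Lemma 6, the minimum in Step 2 is at most $\frac k{k+1}\operatorname{vol}\Omega$. If Step 5 is reached, then $|\bar v|\ge\beta$, so Lemma 2 gives

$$\operatorname{vol}W_{c,\bar v}\le(1+\xi)\frac k{k+1}\operatorname{vol}\Omega+\xi\omega_0\le\Bigl(1-\frac1{2(k+1)}\Bigr)\operatorname{vol}\Omega.$$

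A point $\theta$ that survives Step 5 satisfies $d(\bar c-\theta,\bar v)\le3\eta$. Therefore $d(c-\theta,\bar v)\le4\eta$ and $\tilde d(c-\theta,\bar v)\le5\eta$. So the new region lies in $W_{c,\bar v}$. □

### 4.3 The Inner Iterations

We use the following result [5, 20]. *Started at the $\mu$-center of a monotone SCLCP of rank $r$, the full Nesterov–Todd step method reaches a feasible pair with gap at most $\varepsilon'$ in $O(\sqrt r\log(r\mu/\varepsilon'))$ Newton steps.* A center is supplied by an artificial variable, as in [1].

**Lemma 8** *Step 3 needs $O(\sqrt{r_\nu}L)$ Newton steps in block $\nu$.*

*Proof* Work in $\mathcal J_\nu$. Let $\bar q=(V\bar c+q-\delta x^0)^{(\nu)}$, and let $x^*$ be the solution of this block of (6). Strong monotonicity gives $\|x^*\|\le\|\bar q\|/\delta$. Choose $\zeta_1,\zeta_2\in[1,M^{O(1)}]$ with

$$\zeta_1\ge\|\bar q\|/\delta,\qquad\zeta_2\ge\|\zeta_1B_\nu e+\bar q\|.$$

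Then $a=\zeta_2e-\zeta_1B_\nu e-\bar q$ and $\zeta_1e-x^*$ both belong to $\mathcal K_\nu$. Consider the SCLCP over $\mathcal K_\nu\times\mathbb R_+$ with variables $(x,z)$ and slacks

$$s=B_\nu x+za+\bar q,\qquad z'=\zeta_1\zeta_2+\langle a,\zeta_1e-x\rangle .$$

The added linear terms are skew, so this problem is monotone. The point $(\zeta_1e,1)$ is its $\mu$-center for $\mu=\zeta_1\zeta_2$, and $(x^*,0)$ is a solution. Comparing any feasible point with this solution gives

$$\delta\|x-x^*\|^2\le\langle x,s\rangle+zz'.$$

A gap of $\delta(\eta/(2M^2))^2=M^{-O(1)}$ thus gives error at most $\eta/(2M^2)$ in this block. Since $N\le M$, the total error is at most $\eta/(2M)$. □

### 4.4 Iteration Bound

We count simultaneous Newton steps in the $N$ blocks as one step on a block diagonal system.

**Theorem 1** *Let $\mathcal A$ have the Cartesian $P_*(\kappa)$ property. Suppose that a splitting of order $k\ge1$, a strictly feasible pair and a bound $M$ as in (4) are given, and put $L=\log M$. The algorithm in Fig. 1 returns a strictly feasible $\varepsilon$-solution after $O(k^2L)$ outer iterations and*

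$$O\bigl(k^2\sqrt{r_{\max}}\,L^2\bigr)$$

*Newton steps. Choosing the query points and maintaining $\Omega$ takes at most $(\ell+L)^{c(k)}$ bit operations, where $c(k)$ depends only on $k$.*

*Proof* Suppose the algorithm stops. Then $|F(\bar c)|\le2\beta$, so $|\bar c-\theta^*|\le2\beta/\gamma$. Lemma 3(a) gives

$$\|\tilde x-x(\theta^*)\|\le\frac\eta{2M}+\frac{2M\beta}{\gamma\delta}\le\delta.$$

By Lemma 4, the output is correct.

The volume of $\Omega$ starts at no more than $(2R_0)^k$ and never falls below $\omega_0$. By Lemma 7, Step 5 is executed at most

$$2k(k+1)\ln\frac{2kR_0\Lambda}{\eta}=O(k^2L)$$

times. Lemma 8 now gives the number of Newton steps.

It remains to bound the bit operations for fixed $k$. The vectors $\bar c$ and $\bar v$ lie on a fixed grid and have norm $M^{O(1)}$, so each coordinate has $O(L)$ bits. Thus $\Omega$ is always described by its initial inequality and $O(k^2L)$ substitution instances of a formula from Lemma 5. In particular, description lengths do not compound from one iteration to the next. Step 1 is therefore polynomial by Lemma 2.

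For Step 2, compute a CAD of the $(c,v)$-space, with the coordinates of $c$ first, adapted to $f$, $|c|^2-R_1^2$ and $|v|^2-\beta^2$. By cylindricity, $\max_{|v|\ge\beta}f(c,v)$ is constant on each cell of the $c$-space. It is found by inspecting the cells above that cell. We select a best cell inside the ball and round its sample point. This takes polynomial time. □

**Corollary 1** *Fix a bound on the coupling rank. Given $\kappa$ and a strictly feasible pair, an $\varepsilon$-solution of a Cartesian $P_*(\kappa)$-SCLCP can be found with a number of Newton steps and additional bit operations polynomial in $\ell$, $\log(2+\kappa)$ and $\log(1/\varepsilon)$. If every $\mathcal K_\nu$ is an orthant, an exact solution can be found on a Turing machine in time polynomial in $\ell$ and $\log(2+\kappa)$.*

*Proof* Compute a splitting by Lemma 1. The data norms in (4) are at most $2^{\operatorname{poly}(\ell)}$. So are $\lambda_{\min}(x^0)^{-1}$ and $\lambda_{\min}(s^0)^{-1}$, since these least eigenvalues are positive eigenvalues of the rational maps $y\mapsto x^0\circ y$ and $y\mapsto s^0\circ y$. Now apply Theorem 1.

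For orthants, the monotone problems in Step 3 can be solved exactly in polynomial time [1]. The final rounding is standard. Given an $\varepsilon$-solution in dimension $n$, select the smaller of $x_i,s_i$ for each $i$, and minimize the sum of the selected variables over the feasible polyhedron. The minimum is at most $n\sqrt\varepsilon$ and is attained at a vertex, whose bit length is polynomial in $\ell$. For a suitable $\varepsilon=2^{-\operatorname{poly}(\ell)}$, the minimum must therefore be zero. □

### 4.5 The Role of the Hypotheses

The first example, built on the cyclic pattern used by Morris [21], shows that low coupling rank does not control $\kappa$.

*Example 1* Take any three cones, with indices modulo $3$. Choose unit vectors $a^{(\nu)}$, skew maps $Z_\nu$ and a number $\Gamma\ge1$. Put $\chi_\nu=\langle a^{(\nu)},y^{(\nu)}\rangle$ and

$$(\mathcal Ay)^{(\nu)}=(I+Z_\nu)y^{(\nu)}+\Gamma\chi_{\nu+1}a^{(\nu)}.$$

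The coupling rank is one, and $Q_\nu=\|y^{(\nu)}\|^2+\Gamma\chi_\nu\chi_{\nu+1}$. Let $\sigma^2=\sum_\nu Q_\nu^+$ with $\sigma\ge0$.

At least one of the three products $\chi_\nu\chi_{\nu+1}$ is nonnegative, and for that index $\|y^{(\nu)}\|\le\sigma$. For every $j$, the inequality $Q_j\le\sigma^2$ gives $\|y^{(j)}\|\le\Gamma\|y^{(j+1)}\|+\sigma$. Hence all three norms are at most $3\Gamma^2\sigma$, and $Q_j\ge-\frac94\Gamma^6\sigma^2$. Thus (2) holds with $\kappa=2\Gamma^6$.

Now multiply the block rows by arbitrary positive weights $w_\nu$, and choose $\nu$ with $w_\nu\ge w_{\nu+1}$. The vector with blocks $y^{(\nu)}=-\frac\Gamma2a^{(\nu)}$, $y^{(\nu+1)}=a^{(\nu+1)}$ and $y^{(\nu+2)}=0$ forces $1+4\kappa\ge\Gamma^2/4$ for the scaled map.

So the bounds in [3–5] are at least quadratic in $\Gamma$ under every such scaling. The bounds in Theorem 1 depend on $\Gamma$ only through $\log\Gamma$.

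The Cartesian property cannot simply be dropped either. Mehta [22] proved that it is PPAD-hard to find a fixed point of a map $\phi:[0,1]^2\to[0,1]^2$ given by a circuit with addition, multiplication by rational constants, and maximum. We follow her encoding of circuits by complementarity conditions.

**Proposition 1** *Without (2), finding an $\varepsilon$-solution, with $\varepsilon$ given in binary, is PPAD-hard. This holds even when $N=2$, both diagonal blocks are strongly monotone, the coupling rank is at most two, and a strictly feasible pair is given.*

*Proof* Rewrite the circuit as a sequence of gates $x_i=\max\{0,l_i(z,x_1,\dots,x_{i-1})\}$, with input $z\in\mathbb R^2$ and affine functions $l_i$. Let gates $i_1,i_2$ compute $\max\{0,1-\phi_j(z)\}$ for $j=1,2$. Consider the LCP with variable blocks $x$ and $z$ and slacks

$$s_i=x_i-l_i(z,x),\qquad t_j=z_j-1+x_{i_j}.$$

In any solution, $x$ contains the gate values and $z_j=\max\{0,1-x_{i_j}\}\in[0,1]$. Hence $z=\phi(z)$.

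Both off-diagonal blocks have rank at most two, and the second diagonal block is the identity. Divide $x_i$ and $s_i$ by $h^i$, for a sufficiently large integer $h$ of polynomial bit length. The first diagonal block then becomes the identity plus a matrix of norm less than one. A strictly feasible pair is obtained by taking $z=(2,2)$ and choosing the $x_i$ successively large.

The rounding in Corollary 1 does not use (2). It turns an $\varepsilon$-solution with $\varepsilon=2^{-\operatorname{poly}(\ell)}$ into an exact solution, and hence into a fixed point. □

*Remark 1* Proposition 1 also holds for simple cones. Place $x$ and $z$ on the diagonals of two positive semidefinite matrices, and let $\mathcal A$ act as the identity on the off-diagonal entries. The diagonals of an $\varepsilon$-solution then form an $\varepsilon$-solution of the LCP above.

## 5 Concluding Remarks

For Cartesian $P_*(\kappa)$-SCLCPs of fixed coupling rank with a known strictly feasible point, the factor $1+2\kappa$ in the bound of [3] can be replaced by a polynomial in $\log(2+\kappa)$, at the price of polynomial additional work. This holds for any number of cones of any dimensions. The result is theoretical: the exponent $c(k)$ produced by repeated cylindrical decomposition is large, and direct IPMs remain preferable when $\kappa$ is small.

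Two questions are left open. The first is whether the exponent can be made independent of $k$, at the cost of a factor depending only on $k$. The second is whether $D$ in (3) may be an arbitrary monotone map. Our proof uses the block diagonal form of $D$ to make $Y(u)$ a product of ellipsoids, so this case needs a different argument.
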